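\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Replica Formula for Knowledge Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knowledge distillation trains a small network on the outputs that a larger one produces on the same data. For logistic regression on a Gaussian mixture, Saglietti and Zdeborov\'a used the replica method to predict the free entropy and the test error of a sparse student. We give a short, self-contained proof of their formula, and show that its saddle point exists and is unique. We replace the Gaussian data matrix by one bounded operator between two $L^2$ spaces. The saddle point yields an exact solution of the training problem for this operator, and sampling that solution gives an approximate minimizer at finite size. The proof uses no Gaussian comparison inequality, state evolution theorem or leave-one-out expansion.
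\end{abstract}

\maketitle

\section{Introduction}

Large neural networks often learn better than small ones, but they cost more to use. Knowledge distillation (KD) \cite{hinton} is a common compromise: a large teacher is fitted first, and a small student is then fitted to the teacher's outputs on the same inputs. This reuse of the inputs makes KD hard to analyze. Every target seen by the student depends on the whole dataset, so its loss is not a sum of independent terms.

Saglietti and Zdeborov\'a \cite{SZ} handled this dependence by a Franz--Parisi replica computation, for linear classifiers on a Gaussian mixture. Their central result is a formula for the free entropy of the student, whose saddle point determines the test error. They left its proof open and suggested Gordon's min--max inequality, which had been used for the teacher alone in \cite{mignacco}. Several rigorous tools for estimators that share a design have appeared since. Gordon's inequality can be applied sequentially after conditioning \cite{CM,CCPV}, and Gaussian comparisons have been extended to matrix variables \cite{bosch,GMH}. The closest result is that of Cui and Lu \cite{CL}, who analyze two successive convex risk minimizations on Gaussian mixtures by nested leave-one-out arguments. They allow general smooth losses, and obtain self-consistent equations up to an error of order $N^{-1/4}$, with logarithmic factors. Their statement has no bias and no constraint on the support of the second estimator.

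We now fix the training problem. Given inputs $\bs x^\mu\in\mathbb R^N$ and labels $y^\mu\in\{0,1\}$, $\mu=1,\dots,M$, let $X$ be the matrix with rows $\bs x^\mu/\sqrt N$. On both $\mathbb R^N$ and $\mathbb R^M$ we use the inner product $\ip{\bs a}{\bs a'}=\bs a\cdot\bs a'/N$ and its norm. Scalar functions act on vectors entrywise. With $\sigma(h)=1/(1+e^{-h})$, the cross-entropy between a target $t\in[0,1]$ and an output $\sigma(h)$ is $\ell(t,h)=\log(1+e^h)-th$. Consider
\begin{equation}\label{eq:loss}
\cL(\bw,b)=\frac1N\sum_{\mu=1}^M\ell\big(t^\mu,(X\bw)_\mu+b\big)+\frac\lambda2\|\bw\|^2 .
\end{equation}
The teacher $(\tilde\bw_N,\tilde b_N)$ minimizes \eqref{eq:loss} with targets $\bs t=\bs y$ and ridge parameter $\tilde\lambda$. The student $(\bw_N,b_N)$ gives weight $1-\chi$ to the cross-entropy with the labels, and weight $\chi$ to the cross-entropy with the teacher's outputs. Since $\ell$ is affine in $t$, it minimizes \eqref{eq:loss}, over a smaller class of weights, with
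\begin{equation}\label{eq:targets}
\bs t=(1-\chi)\bs y+\chi\,\sigma(X\tilde\bw_N+\tilde b_N).
\end{equation}

\subsection{Main contributions}

We prove the formula of \cite{SZ} with unpenalized biases, for every sample ratio, noise level, class balance, sparsity and mixing parameter, and for all positive ridge parameters. This is the range studied in \cite{SZ}, where the value $10^{-5}$ stands in for zero regularization. The proof has three steps.
\begin{itemize}
\item A Gaussian matrix and its transpose act on sampled functions as one fixed operator and its adjoint (Lemma~\ref{lem:coupling}). The learning problem plays no role in this step.
\item A saddle point of the replica free entropy gives an exact solution of the optimality conditions for that operator (Lemma~\ref{lem:lift}). The dimension plays no role in this step.
\item By strong convexity, the sampled solution is close to the true minimizer (Lemma~\ref{lem:stab}).
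\end{itemize}
The student requires the same argument as the teacher, so nothing is nested. We never estimate an inverse Hessian or prove that a trace concentrates. Besides the law of large numbers, the only asymptotic fact we quote is that a normalized Gaussian matrix has bounded norm. Unlike \cite{CL}, we obtain no rate of convergence.

The ingredients have earlier sources. Revealing a Gaussian matrix along adapted directions is the technique of \cite{bolthausen,BM}, and we use it in a generative form close to Lu's Householder Dice \cite{lu}. The splitting of a matrix action into a Gaussian part and a correction is basic to Tensor Programs \cite{yang,YL}, and a related limit operator describes deep linear networks in \cite{chizat}. The contraction in Lemma~\ref{lem:lift} is the criterion used for the convergence of message passing in \cite{bolthausen,DM}, and passing from a small gradient to the minimizer is standard in that literature \cite{DM}. What we add is to reveal the matrix once, along a fixed basis of $L^2$. The fixed-point argument can then be run entirely in the limit space.

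Section~\ref{sec:framework} constructs the operator. Section~\ref{sec:GMM} describes the model and Section~\ref{sec:formula} states the replica formula. Section~\ref{sec:main} proves it, and Section~\ref{sec:concl} concludes. The finite-dimensional computations are in Appendix~\ref{app}.

\section{Operator framework to analyze knowledge distillation}\label{sec:framework}

Fix $\alpha,\Delta>0$, $0<\rho<1$ and $0<\eta\le1$, and let $N\to\infty$ with $M/N\to\alpha$. We describe one input coordinate by independent variables $(\pi,v,\xi_1,\xi_2,\dots)$, and one training example by independent variables $(y,\gamma_1,\gamma_2,\dots)$, where
\[
\pi\sim\mathrm{Bernoulli}(\eta),\qquad v\sim\mathcal N(0,1),\qquad y\sim\mathrm{Bernoulli}(\rho),\qquad \xi_k,\gamma_k\sim\mathcal N(0,\Delta).
\]
Later $v$ will be an entry of the signal, and $\pi$ will say whether the student may use the coordinate. Let $\cW$ and $\cR$ be the spaces of square-integrable functions of the first and of the second family, with
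\[
\ip W{W'}=\E[WW']\ \text{ on }\cW,\qquad \ip R{R'}=\alpha\,\E[RR']\ \text{ on }\cR .
\]

Choose orthonormal bases $(e_k)_{k\ge1}$ of $\cW$ and $(f_k)_{k\ge1}$ of $\cR$ such that \emph{$e_k$ and $f_k$ do not depend on $\xi_i$ or $\gamma_i$ for any $i\ge k$}. To do so, list the product basis built from Hermite polynomials and functions of the Bernoulli variable, including the constant. At step $k$, take the first unused element that meets the requirement. The constant qualifies at step 1, and infinitely many elements qualify at each later step. Every element qualifies from some step on, so it is eventually taken. In particular,
\begin{equation}\label{eq:adapted}
\ip{\xi_i}{e_k}=\ip{\gamma_i}{f_k}=0\qquad(i\ge k).
\end{equation}

Define bounded linear maps $\Gamma:\cW\to\cR$ and $\Xi:\cR\to\cW$ by $\Gamma e_k=\gamma_k$ and $\Xi f_k=\xi_k$. The variables $\Gamma W$ form a centered Gaussian family independent of $y$. The variables $\Xi R$ form a centered Gaussian family independent of $(\pi,v)$. Their covariances are
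\begin{equation}\label{eq:cov}
\E[\Gamma W\,\Gamma W']=\Delta\ip W{W'},\qquad \E[\Xi R\;\Xi R']=\Delta\ip R{R'} .
\end{equation}
The operator that replaces the Gaussian matrix is
\begin{equation}
\cA=\Gamma+\Xi^*,\qquad \cA^*=\Xi+\Gamma^* .
\end{equation}

To return to finite size, draw $N$ independent copies of the first family and $M$ of the second, except that we set $\pi_i=1$ for $i\le\eta N$ and $\pi_i=0$ otherwise. For $F$ in $\cW$ or $\cR$, let $[F]$ be the vector of its values on these copies. Sampling commutes with entrywise operations, and the law of large numbers gives
\begin{equation}\label{eq:lln}
\ip{[F]}{[F']}\to\ip F{F'} .
\end{equation}
Limits are in probability unless stated otherwise. We write $\bs a\approx\bs a'$ when $\|\bs a-\bs a'\|\to0$, and $\bs a\otimes\bs a'$ for the map $\bs x\mapsto\bs a\ip{\bs a'}{\bs x}$. A \emph{Gaussian matrix} means an $M\times N$ matrix with independent $\mathcal N(0,\Delta/N)$ entries. Its operator norm is bounded in probability \cite[Theorem 4.4.5]{vershynin}.

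\begin{lemma}\label{lem:coupling}
Jointly with the samples, one can construct a Gaussian matrix $A$, independent of $([v],[y])$, such that for every $W\in\cW$ and $R\in\cR$,
\[
A[W]\approx[\cA W],\qquad A^\top[R]\approx[\cA^*R].
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be generated by $[v]$, $[y]$ and the vectors $[\xi_i],[\gamma_i]$ with $i\le k$. Let $\bs e_k,\bs f_k$ be $[e_k],[f_k]$ rescaled to norm one, with a fixed unit vector used in place of a zero vector. They are $\mathcal F_{k-1}$-measurable. Put $P_k=I-\bs e_k\otimes\bs e_k$ and $Q_k=I-\bs f_k\otimes\bs f_k$. Start from a Gaussian matrix $A_N$ independent of the samples, and define
\begin{equation}\label{eq:recursion}
A_{k-1}=[\gamma_k]\otimes\bs e_k+\big(\bs f_k\otimes[\xi_k]+Q_kA_k\big)P_k,\qquad k=N,\dots,1 .
\end{equation}

Suppose that $A_k$ is a Gaussian matrix independent of $\mathcal F_k$. Condition on $\mathcal F_{k-1}$, and use Euclidean orthonormal bases that begin with the directions of $\bs e_k$ and $\bs f_k$. In these bases, \eqref{eq:recursion} takes its first column from $[\gamma_k]/\sqrt N$, the rest of its first row from $[\xi_k]/\sqrt N$, and the remaining block from $A_k$. So $A_{k-1}$ is a Gaussian matrix independent of $\mathcal F_{k-1}$. By induction this holds for every $k$. We take $A=A_0$.

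For fixed $k$ we have $\bs e_k\approx[e_k]$, $\bs f_k\approx[f_k]$ and $P_k[\xi_k]\approx[\xi_k]$, by \eqref{eq:lln} and \eqref{eq:adapted}. Hence, up to an error that vanishes in operator norm,
\begin{equation}\label{eq:sym}
A_{k-1}=[\gamma_k]\otimes[e_k]+[f_k]\otimes[\xi_k]+Q_kA_kP_k .
\end{equation}
We claim that for $j=k-1,\dots,0$,
\[
A_j[e_k]\approx[F_j],\qquad\text{where}\quad F_j=\gamma_k+\sum_{j<i<k}\ip{\xi_i}{e_k}f_i .
\]
For $j=k-1$ this follows from \eqref{eq:sym}, since $P_k[e_k]=0$ and $\ip{\xi_k}{e_k}=0$. Assume it for some $j\ge1$. As $\ip{e_j}{e_k}=0$ and $\ip{f_j}{F_j}=0$, we have $P_j[e_k]\approx[e_k]$ and $Q_j[F_j]\approx[F_j]$. Then \eqref{eq:sym} at index $j$ gives
\[
A_{j-1}[e_k]\approx\ip{\xi_j}{e_k}[f_j]+[F_j]=[F_{j-1}],
\]
which proves the claim. By \eqref{eq:adapted}, $F_0=\cA e_k$, so $A[e_k]\approx[\cA e_k]$.

Transposing \eqref{eq:sym} exchanges $(e,\gamma,P)$ with $(f,\xi,Q)$. The same induction therefore gives $A^\top[f_k]\approx[\cA^*f_k]$. Both relations extend to finite linear combinations. They extend to all of $\cW$ and $\cR$ by density, using \eqref{eq:lln} and the boundedness of $A$ and $\cA$.
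\end{proof}

\section{Gaussian Mixture Model}\label{sec:GMM}

The labels are independent $\mathrm{Bernoulli}(\rho)$ variables. With $s^\mu=2y^\mu-1$, the inputs are
\[
\bs x^\mu=s^\mu\bs v/\sqrt N+\sqrt\Delta\,\bs z^\mu ,
\]
where $\bs v$ and the $\bs z^\mu$ are standard Gaussian vectors, independent of each other and of the labels. We may thus realize the data as $\bs v=[v]$, $\bs y=[y]$ and $X=[s]\otimes[v]+A$, with $s=2y-1$ and $A$ from Lemma~\ref{lem:coupling}. Then $X$ has bounded norm in probability, and
\begin{equation}\label{eq:X}
X[W]\approx[\cX W],\qquad X^\top[R]\approx[\cX^*R],\qquad\text{where}\quad \cX W=s\ip vW+\cA W .
\end{equation}

Consider a classifier with $\ip{\bs v}{\bw}=m$, $\|\bw\|^2=q>0$ and bias $b$. On a fresh example its preactivation is $sm+b+\sqrt{\Delta q}\,z$, with $z$ standard normal. Writing $\Psi(x)=\mathbb P(z>x)$, its test error is
\begin{equation}\label{eq:gen}
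\epsilon_g(m,q,b)=\rho\,\Psi\Big(\frac{m+b}{\sqrt{\Delta q}}\Big)+(1-\rho)\,\Psi\Big(\frac{m-b}{\sqrt{\Delta q}}\Big).
\end{equation}

\subsection{Teacher-student mismatch}

The teacher uses all $N$ coordinates. The student's weights vanish for $i>\eta N$, that is, $\bw=[\pi]\bw$ entrywise. If all labels coincide, which has vanishing probability, we set both classifiers to zero. Otherwise both minimizers exist and are unique, as shown in the proof of Lemma~\ref{lem:stab}. The zero-temperature free entropy of the student is $-\cL(\bw_N,b_N)$.

The teacher is itself a student with $\eta=1$ and $\chi=0$. \emph{We therefore write each argument once, for the student, and it is to be read twice.} The first reading concerns the teacher: put $\pi=\eta=1$ and $\chi=0$ in the formulas, and delete every term that carries a tilde or involves $S,\delta S,\hat S,\delta\hat S$. The second reading is the argument as written, with the conclusions of the first available for the quantities with a tilde.

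\section{Knowledge Distillation in the Gaussian Mixture Model}\label{sec:formula}

The order parameters of the student are $m,q,S,\delta q,\delta S$, with $\delta q\ge0$ and $S^2\le q\tilde q$, and the bias $b$. Conjugate parameters carry a hat, and we put $\Lambda=\lambda+\delta\hat q$ and $\tilde\Lambda=\tilde\lambda+\delta\hat{\tilde q}$.

Let $(\tilde G,G)$ be centered Gaussian, independent of $y$, with covariance $\Delta\left(\begin{smallmatrix}\tilde q&S\\S&q\end{smallmatrix}\right)$. Define preactivations $\tilde H,H$ and residuals $\tilde R,R$ by
\begin{align}
\tilde H&=s\tilde m+\tilde b+\tilde G+\Delta\,\delta\tilde q\,\tilde R, & \tilde R&=y-\sigma(\tilde H),\label{eq:Ht}\\
H&=sm+b+G+\Delta\,\delta S\,\tilde R+\Delta\,\delta q\,R, & R&=t-\sigma(H),\label{eq:H}
\end{align}
where $t=(1-\chi)y+\chi\sigma(\tilde H)$. For $c\ge0$ the map $h\mapsto h+c\sigma(h)$ is an increasing bijection, so these equations define smooth functions of $(y,\tilde G,G)$. Implicit differentiation gives
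\begin{equation}\label{eq:D}
D:=-\partial_GR=\frac{\sigma'(H)}{1+\Delta\,\delta q\,\sigma'(H)},\qquad
\partial_{\tilde G}R=\tilde D\big(\chi(1-\Delta\,\delta q\,D)+\Delta\,\delta S\,D\big),
\end{equation}
where $\tilde D=-\partial_{\tilde G}\tilde R$ has the same form as $D$. Note that $|R|\le1$, $0<D\le1/4$ and $\Delta\,\delta q\,D<1$.

The replica free entropy of \cite{SZ} is
\begin{equation}\label{eq:Phi}
\Phi=-\hat mm-\tfrac12(\hat q\,\delta q-\delta\hat q\,q)-\hat S\,\delta S-\delta\hat S\,S+\eta\,g_s+\alpha\,g_e ,
\end{equation}
with
\begin{align}
g_s&=\frac1{2\Lambda}\bigg[\Big(\hat m+\frac{\hat{\tilde m}\,\delta\hat S}{\tilde\Lambda}\Big)^2+\hat q+\frac{2\hat S\,\delta\hat S}{\tilde\Lambda}+\frac{\hat{\tilde q}\,\delta\hat S^2}{\tilde\Lambda^2}\bigg],\label{eq:gs}\\
g_e&=\E\max_u\Big\{-\frac{u^2}2-\ell\big(t,\;sm+b+G+\Delta\,\delta S\,\tilde R+\sqrt{\Delta\,\delta q}\,u\big)\Big\}.\label{eq:ge}
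\end{align}
In the notation of \cite{SZ}, the teacher's maximizer is $\tilde u^\star=\sqrt{\Delta\,\delta\tilde q}\,\tilde R$, and $(\tilde G,G)$ is written in terms of two independent normal variables.\footnote{Section IV of \cite{SZ} puts a factor $1/2$ in front of both losses, which is absent from the training problem defined in its introduction. That version at $(\tilde\lambda,\lambda)$ is one half of \eqref{eq:Phi} at $(2\tilde\lambda,2\lambda)$. Its variables are obtained from ours by doubling $\delta q,\delta S$, halving $\hat m,\delta\hat q,\delta\hat S$ and dividing $\hat q,\hat S$ by four, and likewise for the teacher. Both conventions are thus covered.}

To write the stationarity conditions, let $(\tilde Z,Z)$ be centered Gaussian, independent of $(\pi,v)$, with covariance $\left(\begin{smallmatrix}\hat{\tilde q}&\hat S\\\hat S&\hat q\end{smallmatrix}\right)$. Define the weights
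\begin{equation}\label{eq:W}
\tilde W=\tilde m v+\delta\tilde q\,\tilde Z,\qquad W=\frac\pi\Lambda\big(\hat mv+Z+\delta\hat S\,\tilde W\big).
\end{equation}
Differentiating $\Phi$ (Appendix~\ref{app:deriv}) gives
\begin{gather}
\E R=0,\quad \hat m=\alpha\E[sR],\quad \hat q=\alpha\Delta\E R^2,\quad \hat S=\alpha\Delta\E[R\tilde R],\quad
\delta\hat q=\alpha\Delta\E D,\quad \delta\hat S=\alpha\Delta\E\,\partial_{\tilde G}R,\label{eq:row}\\
m=\E[vW],\qquad q=\E W^2,\qquad S=\E[W\tilde W],\qquad \delta q=\eta/\Lambda,\qquad \delta S=\delta q\,\delta\tilde q\,\delta\hat S .\label{eq:col}
\end{gather}
For the teacher these equations read
\begin{equation}\label{eq:teacher}
\begin{gathered}
\E\tilde R=0,\qquad \hat{\tilde m}=\alpha\E[s\tilde R],\qquad \hat{\tilde q}=\alpha\Delta\E\tilde R^2,\qquad \delta\hat{\tilde q}=\alpha\Delta\E\tilde D,\\
\delta\tilde q=1/\tilde\Lambda,\qquad \tilde m=\delta\tilde q\,\hat{\tilde m},\qquad \tilde q=\tilde m^2+\delta\tilde q^{\,2}\,\hat{\tilde q}.
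\end{gathered}
\end{equation}
A \emph{saddle point} is a solution of \eqref{eq:row}--\eqref{eq:teacher}. One exists by Brouwer's theorem (Appendix~\ref{app:exist}). At a saddle point (Appendix~\ref{app:deriv}),
\begin{equation}\label{eq:value}
\Phi=-\alpha\,\E\,\ell(t,H)-\lambda q/2 .
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm}
Let $\alpha,\Delta,\tilde\lambda,\lambda>0$, $0<\rho<1$, $0<\eta\le1$ and $0\le\chi\le1$. There is exactly one saddle point, and it has $\tilde q,q>0$. As $N\to\infty$ with $M/N\to\alpha$,
\[
\big(\ip{\bs v}{\bw_N},\ \|\bw_N\|^2,\ \ip{\tilde\bw_N}{\bw_N},\ b_N\big)\to(m,q,S,b)
\]
in probability, and the student's test error converges in probability to $\epsilon_g(m,q,b)$. The free entropy $-\cL(\bw_N,b_N)$ converges in $L^1$ to the value of \eqref{eq:Phi} at the saddle point. The corresponding statements hold for the teacher.
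\end{theorem}

Fix any saddle point for the proof. Uniqueness will follow at the end.

\subsection{Solving the limiting problem}

We need one Gaussian inequality. If $U,U'$ are jointly Gaussian with the same marginal law, and $\phi$ is $C^1$ with bounded derivative, then
\begin{equation}\label{eq:hermite}
\E\big(\phi(U)-\phi(U')\big)^2\le\E\,\phi'(U)^2\;\E(U-U')^2 .
\end{equation}
Indeed, unless they are constant we may assume that $U,U'$ are standard, with correlation $c$. Let $a_n$ be the coefficients of $\phi$ in the orthonormal Hermite basis. The left side is $2\sum_na_n^2(1-c^n)$, the right side is $2(1-c)\sum_nna_n^2$, and $1-c^n\le n(1-c)$.

\begin{lemma}\label{lem:lift}
The variables of Section~\ref{sec:formula} can be realized with $W\in\cW$ and $R,H\in\cR$ in such a way that $G=\Gamma W$ and $Z=\Xi R$. They then satisfy the optimality conditions
\begin{equation}\label{eq:kkt}
H=\cX W+b,\qquad \lambda W=\pi\,\cX^*R,\qquad \E R=0 .
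\end{equation}
\end{lemma}

\begin{proof}
The first reading provides $\tilde W$ and $\tilde R$, with $\tilde G=\Gamma\tilde W$ and $\tilde Z=\Xi\tilde R$. The set
\[
\mathcal C=\{V\in\cW:\ \|V\|^2=q,\ \ip V{\tilde W}=S\}
\]
is closed, and it is nonempty because $S^2\le q\tilde q$. For $V\in\mathcal C$, let $R_V$ be the residual \eqref{eq:H} evaluated at $G=\Gamma V$, and put
\[
T(V)=\frac\pi\Lambda\big(\hat mv+\Xi R_V+\delta\hat S\,\tilde W\big).
\]
By \eqref{eq:cov}, the pair $(\Gamma\tilde W,\Gamma V)$ has the covariance prescribed for $(\tilde G,G)$. By \eqref{eq:cov} and \eqref{eq:row}, the pair $(\Xi\tilde R,\Xi R_V)$ then has the covariance prescribed for $(\tilde Z,Z)$. So \eqref{eq:col} gives $T(V)\in\mathcal C$.

Let $V,V'\in\mathcal C$. Given $(y,\tilde G)$, the variables $\Gamma V$ and $\Gamma V'$ are jointly Gaussian with the same marginal law. Their difference is independent of $(y,\tilde G)$, because $V-V'\perp\tilde W$. Applying \eqref{eq:hermite} conditionally,
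\[
\|T(V)-T(V')\|^2=\frac{\eta\alpha\Delta}{\Lambda^2}\,\E(R_V-R_{V'})^2\le\frac{\eta\alpha\Delta^2}{\Lambda^2}\,\E D^2\;\|V-V'\|^2 .
\]
Since $\eta\Delta D/\Lambda=\Delta\,\delta q\,D<1$, the constant is at most $\alpha\Delta\E D/\Lambda=\delta\hat q/(\lambda+\delta\hat q)<1$. By Banach's theorem, $T$ has a fixed point $W\in\mathcal C$. With $R=R_W$, this is the required realization.

We now compute the two adjoint terms. For any $V\in\cW$, Gaussian integration by parts gives
\[
\ip R{\Gamma V}=\alpha\Delta\Big(\E[\partial_GR]\,\ip WV+\E[\partial_{\tilde G}R]\,\ip{\tilde W}V\Big).
\]
For any $F\in\cR$, \eqref{eq:W} and \eqref{eq:cov} give
\[
\ip W{\Xi F}=\frac{\eta\Delta}\Lambda\Big(\ip RF+\delta\hat S\,\delta\tilde q\,\ip{\tilde R}F\Big).
\]
By the saddle-point equations, this says that
\begin{equation}\label{eq:onsager}
\Gamma^*R=-\delta\hat q\,W+\delta\hat S\,\tilde W,\qquad \Xi^*W=\Delta\,\delta q\,R+\Delta\,\delta S\,\tilde R .
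\end{equation}
Therefore $\cX W+b=sm+G+\Xi^*W+b=H$, and
\[
\pi\,\cX^*R=\pi\big(\hat mv+Z+\delta\hat S\,\tilde W-\delta\hat q\,W\big)=(\Lambda-\delta\hat q)W=\lambda W .
\]
The condition $\E R=0$ is part of \eqref{eq:row}.
\end{proof}

\subsection{Returning to finite size}

\begin{lemma}\label{lem:stab}
We have $\bw_N\approx[W]$, $b_N\to b$ and $X\bw_N+b_N\approx[H]$.
\end{lemma}

\begin{proof}
The teacher's targets are $[y]$. For the student, the first reading and \eqref{eq:targets} give $\bs t\approx[t]$. We work on the event that both labels occur. Then $0<\sum_\mu t^\mu<M$, so every $\bw$ has a unique optimal bias $b^*(\bw)$.

We first show that $\bw\approx[W]$ implies $b^*(\bw)\to b$, for any random $\bw$. By \eqref{eq:X} and \eqref{eq:kkt}, $X\bw+b\approx[H]$. So for each fixed $\varepsilon$,
\[
\frac1N\sum_\mu\Big(t^\mu-\sigma\big((X\bw)_\mu+b+\varepsilon\big)\Big)\to\alpha\,\E\big[t-\sigma(H+\varepsilon)\big].
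\]
The left side decreases in $\varepsilon$ and vanishes at $\varepsilon=b^*(\bw)-b$. The right side is strictly decreasing and vanishes at $\varepsilon=0$. Hence $b^*(\bw)\to b$.

The function $\cL^*(\bw)=\min_{b'}\cL(\bw,b')$ is $\lambda$-strongly convex on the student's subspace, so it has a unique minimizer $\bw_N$. The vector $[W]$ lies in this subspace, and the gradient there is
\[
\nabla\cL^*([W])=\lambda[W]-[\pi]\,X^\top\Big(\bs t-\sigma\big(X[W]+b^*([W])\big)\Big)\approx[\lambda W-\pi\cX^*R]=0 ,
\]
by the previous paragraph, \eqref{eq:X} and \eqref{eq:kkt}. Strong convexity gives
\[
\|\bw_N-[W]\|\le\lambda^{-1}\|\nabla\cL^*([W])\|\to0 .
\]
Applying the previous paragraph to $\bw=\bw_N$ yields the other two claims.
\end{proof}

\subsection{Free entropy, test error and uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm}]
The overlaps and the bias converge by Lemma~\ref{lem:stab} and \eqref{eq:lln}. Since $|\ell(t,h)-\ell(t',h')|\le|h-h'|+|t-t'|\,|h'|$, the same lemma and \eqref{eq:value} give
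\[
\cL(\bw_N,b_N)\to\alpha\,\E\,\ell(t,H)+\lambda q/2=-\Phi .
\]
The convergence holds in $L^1$ because $0\le\cL(\bw_N,b_N)\le\cL(0,0)=(M/N)\log2$.

Next we check that $q>0$. For the teacher this follows from \eqref{eq:teacher}, as $\tilde R$ never vanishes. If the student had $q=0$, then $W=0$ and $H=b$, so $R=y-\sigma(b)-\chi\tilde R$. By \eqref{eq:onsager}, $R$ would be a multiple of $\tilde R$, and so would $y-\sigma(b)$. This is impossible, because $y-\sigma(b)\ne0$ while $\tilde R$ is not constant given $y$. Thus \eqref{eq:gen} is continuous at $(m,q,b)$, and the test error converges.

Finally, the coupling of Lemma~\ref{lem:coupling} does not depend on the saddle point. If two saddle points give $(W,b)$ and $(W',b')$, Lemma~\ref{lem:stab} shows that $[W]\approx\bw_N\approx[W']$ and $b=b'$. So $W=W'$ by \eqref{eq:lln}, and the two points share $m,q,S,H$ and $R$. The equation $\delta q=\eta/\Lambda$ reads
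\[
\eta=\lambda\,\delta q+\alpha\,\E\,\frac{\Delta\,\delta q\,\sigma'(H)}{1+\Delta\,\delta q\,\sigma'(H)} .
\]
For a given $H$ the right side is strictly increasing in $\delta q$, so $\delta q$ is determined. Then \eqref{eq:onsager} determines $\delta S$, and \eqref{eq:row} determines the conjugate parameters.
\end{proof}

\subsection{Learning from a Bayes optimal teacher}

In \cite{SZ} an optimal teacher is modeled by $\tilde\bw_N=\bs v+\sqrt{\Delta/\alpha}\,\bs\zeta$ and a fixed bias $\tilde b$, where $\bs\zeta$ is an independent standard Gaussian vector. The same proof covers this case. Add a standard normal variable $\zeta$ next to $v$ in Section~\ref{sec:framework}, and take $\tilde W=v+\sqrt{\Delta/\alpha}\,\zeta$. Then $\tilde\bw_N=[\tilde W]$ and $\Xi^*\tilde W=0$. So $\tilde H=\cX\tilde W+\tilde b$ satisfies \eqref{eq:Ht} with
\[
\tilde m=1,\qquad \tilde q=1+\Delta/\alpha,\qquad \delta\tilde q=0 .
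\]
Define $\hat{\tilde q}$ and $\delta\hat{\tilde q}$ by the first line of \eqref{eq:teacher}. These facts replace the first reading, and the second reading is unchanged. Theorem~\ref{thm} therefore holds for the student, with $\delta S=0$ and with $g_s$ in the form \eqref{eq:gs2} below.

\section{Conclusions}\label{sec:concl}

The replica formula of \cite{SZ} is exact, and its saddle point is unique. Its equations encode the optimality conditions of logistic regression for the operator $\cX$. In particular, the term $\Delta\,\delta S\,\tilde R$, which records that teacher and student saw the same data, is a component of the adjoint term $\Xi^*W$ in \eqref{eq:onsager}.

The argument needs Gaussian noise and positive ridge parameters. Lemma~\ref{lem:coupling} does not depend on how many estimators share the data, so it may also be useful for the multi-stage distillation studied with replicas in \cite{takanami}. We have not carried out that extension.

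\appendix

\section{Saddle-point Computations}\label{app}

\subsection{Derivatives and value of the free entropy}\label{app:deriv}

Inserting \eqref{eq:teacher} into \eqref{eq:gs} gives
\begin{equation}\label{eq:gs2}
2\Lambda g_s=\hat m^2+\hat q+2\tilde m\,\hat m\,\delta\hat S+2\,\delta\tilde q\,\hat S\,\delta\hat S+\tilde q\,\delta\hat S^2 .
\end{equation}
By \eqref{eq:W}, the right side equals $\Lambda^2\E W^2/\eta$. Also
\[
\E[vW]=\frac\eta\Lambda\big(\hat m+\tilde m\,\delta\hat S\big),\qquad
\E[W\tilde W]=\frac\eta\Lambda\big(\tilde m\hat m+\delta\tilde q\,\hat S+\tilde q\,\delta\hat S\big).
\]
So the derivatives of $\Phi$ in $\hat m,\delta\hat q,\delta\hat S,\hat q,\hat S$ give the five equations \eqref{eq:col}, in that order.

Let $E(y,\tilde G,G)$ be the maximum in \eqref{eq:ge}. The problem is strictly concave, and \eqref{eq:H} says that its maximizer is $u=\sqrt{\Delta\,\delta q}\,R$. The envelope theorem gives
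\[
\partial_bE=\partial_GE=R,\qquad \partial_mE=sR,\qquad \partial_{\delta q}E=\tfrac\Delta2R^2,\qquad \partial_{\delta S}E=\Delta R\tilde R .
\]
The parameters $q$ and $S$ enter only through the covariance of $(\tilde G,G)$. Gaussian integration by parts therefore gives
\[
\partial_qg_e=\tfrac\Delta2\,\E\,\partial_G^2E=-\tfrac\Delta2\,\E D,\qquad
\partial_Sg_e=\Delta\,\E\,\partial_{\tilde G}\partial_GE=\Delta\,\E\,\partial_{\tilde G}R .
\]
On the boundary $S^2=q\tilde q$, these derivatives are understood as limits from the interior. The derivatives of $\Phi$ in $b,m,\delta q,\delta S,q,S$ thus give the six equations \eqref{eq:row}, in that order.

At a saddle point we have $\eta g_s=\Lambda q/2$ and $\alpha g_e=-\hat q\,\delta q/2-\alpha\E\,\ell(t,H)$. Moreover,
\[
\Lambda q=\E\big[W(\hat mv+Z+\delta\hat S\,\tilde W)\big]=\hat mm+\hat q\,\delta q+\hat S\,\delta S+\delta\hat S\,S .
\]
Substituting into \eqref{eq:Phi} yields $\Phi=-\Lambda q/2+\delta\hat q\,q/2-\alpha\E\,\ell(t,H)$, which is \eqref{eq:value}.

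\subsection{Existence of a saddle point}\label{app:exist}

For a constant $C$ chosen below, consider the compact convex set
\[
K=\big\{(m,q,S,\delta q,\delta S):\ m^2\le C,\ \ S^2/\tilde q\le q\le C,\ \ 0\le\delta q\le1/\lambda,\ \ |\delta S|\le1/\lambda\big\}.
\]
At a point of $K$, the function $b\mapsto\E R$ decreases strictly from $\E t>0$ to $\E t-1<0$. It has a unique zero, which depends continuously on the point. With this $b$, define the conjugate parameters by \eqref{eq:row}. The covariance of $(\tilde Z,Z)$ is then a Gram matrix, so \eqref{eq:W} makes sense. The right sides of \eqref{eq:col} now define a new point $(m',q',S',\delta q',\delta S')$. This map is continuous by dominated convergence, and we check that it preserves $K$.

Since $\Lambda\ge\lambda$, we have $0<\delta q'\le1/\lambda$. By \eqref{eq:D} and $|R|\le1$, the conjugate parameters are bounded independently of $C$. Hence so is $q'$, and we take $C$ to be this bound. Cauchy--Schwarz gives $m'^2\le q'$ and $S'^2\le q'\tilde q$. Finally, use \eqref{eq:D} together with $\delta\tilde q\,\delta\hat{\tilde q}\le1$ and $\Delta\,\delta\tilde q\,\tilde D\le1$:
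\[
\delta\tilde q\,|\delta\hat S|\le\delta\tilde q\,\delta\hat{\tilde q}+|\delta S|\,\alpha\Delta\,\E\big[\Delta\,\delta\tilde q\,\tilde D\,D\big]\le1+\frac{\delta\hat q}\lambda=\frac\Lambda\lambda .
\]
Thus $|\delta S'|=\eta\,\delta\tilde q\,|\delta\hat S|/\Lambda\le1/\lambda$. Brouwer's theorem gives a fixed point in $K$, which is a saddle point.

\end{document}
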